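# Saddle point avoidance without strict complementarity for normal map-based methods in composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle avoidance theorems for deterministic proximal methods assume an active manifold at the saddle, that is, strict complementarity. We remove this assumption when the smooth part of the objective is $C^\infty$, the proximity operator is piecewise $C^\infty$, and the saddle satisfies the Łojasiewicz inequality with exponent $1/2$. Here a stationary point is a strict saddle if every limiting Newton matrix has negative curvature. For the relaxed first-order normal map iteration, the initial points attracted by such saddles have Hausdorff dimension at most $n-1$. A safeguarded semismooth Newton method with a generic damping parameter avoids them from almost every initial point and converges superlinearly to regular minimizers. Both results require a proximal parameter $\lambda<1/L$. The proof shows that a linearly convergent orbit follows a single smooth piece of the iteration, up to errors that decay faster than every geometric sequence. Avoidance by the first-order iteration fails for $C^r$ objectives for every finite $r\ge2$, and it fails for $C^\infty$ objectives without the Łojasiewicz condition. We also show that the linesearch method of Zeng, Ouyang and Milzarek can converge to a nondegenerate active strict saddle from an open set.

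## 1 Introduction

This paper studies the limit points of algorithms for
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\tag{1}$$
where $f$ is smooth and possibly nonconvex, and $\varphi$ is convex, proper and lower semicontinuous. Write $P:=\mathrm{prox}_{\lambda\varphi}$. The stationary points of (1) are the images under $P$ of the zeros of Robinson's normal map [2],
$$F(z):=\nabla f(P(z))+\lambda^{-1}(z-P(z)).$$
Ouyang and Milzarek [3] globalized the semismooth Newton method for $F(z)=0$ with trust regions. Zeng, Ouyang and Milzarek [1] developed a linesearch version and asked whether it avoids (active) saddle points.

For smooth problems, gradient descent avoids strict saddles from almost every initial point [4], and so does a modified Armijo method [5]. Newton–Krylov methods are known to avoid saddles after randomization [6] or under a condition on the detection of negative curvature [7].

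For nonsmooth problems, the closest result is that of Davis and Drusvyatskiy [8]: relaxed proximal methods avoid *active* strict saddles. Stochastic counterparts appear in [9] and, for the normal map, in [10]. An active manifold makes the iteration $C^1$ near the saddle, so that the center-stable manifold theorem applies. For $\ell_1$-penalties and bound constraints, this hypothesis is strict complementarity.

Much less is known without it. A direction of quadratic decrease no longer guarantees avoidance [8, 11]. The recent work [12] obtains avoidance without strict complementarity for a method designed for sparse optimization that uses randomized steps. Finite identification of the active set also relies on strict complementarity [13, 14]. In degenerate cases, the active structure of the iterates is known to lie between two extreme ones [15], which leaves room for perpetual switching.

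### 1.1 Motivation and Contribution

A main attraction of semismooth Newton methods is that their convergence theory does not need strict complementarity. It is natural to ask the same of saddle avoidance. For example, let $\bar x$ be stationary for an $\ell_1$-regularized problem, and suppose that the Hessian restricted to the support of $\bar x$ has a negative eigenvalue. Then every smooth piece of the iteration is unstable at $\bar x$. However, switching between unstable maps can produce a stable system. We show that the smoothness of $f$ and the rate of convergence decide whether this can happen.

In the first three items below, $f\in C^\infty$, $P$ is piecewise $C^\infty$, and $\lambda<1/L$, where $L$ bounds $\|\nabla^2f\|$.

- **Asymptotic identification.** Every linearly convergent orbit of the first-order normal map iteration, including the proximal gradient method, has an expansion in exponential polynomials to all orders. It follows a single smooth piece up to errors smaller than any geometric sequence (Theorem 3.2).
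- **Avoidance without active manifolds.** For every relaxation parameter in $(0,1)$, the initial points that converge linearly to a strict saddle form a set of dimension at most $n-1$ (Theorem 3.5). The saddles need not be isolated. Linear convergence is automatic under the Łojasiewicz inequality with exponent $1/2$, and hence for every quadratic $f$ with polyhedral $\varphi$.
- **A Newton method.** For all but countably many damping parameters, a safeguarded variant of [1] avoids strict saddles with exponent $1/2$ from almost every initial point (Theorem 3.7). It uses neither noise nor negative curvature steps and converges superlinearly to regular minimizers. Unlike [1], it needs the bound $L$ and occasional exact CG solves.
- **Sharpness.** Theorem 3.5 fails for $f\in C^r$, for every finite $r\ge2$. It also fails for $f\in C^\infty$ if the rate of convergence is unrestricted (Theorem 4.1).
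- **The question in [1].** The original method, which allows any $\lambda>0$, can converge to a nondegenerate active strict saddle of a group Lasso problem from an open set (Theorem 4.2).

Expansions in exponential polynomials are classical for smooth dynamics. They go back to Poincaré and Dulac; see also [16]. Our contribution is to obtain them in the presence of switching. The main observation is that, at every exponential scale, the rescaled remainder again obeys a gradient system.

### 1.2 Notation

For a sequence $a=\{a_k\}$, set $\operatorname{rate}(a):=\limsup_k\|a_k\|^{1/k}$. We say that $z_k\to\bar z$ *linearly* if $\operatorname{rate}(z_k-\bar z)<1$. The set $\partial_BP(z)$ consists of the limits of Jacobians of $P$ at differentiability points tending to $z$. We write $\chi(z):=\|F(z)\|$, and $A^\dagger$ is the pseudoinverse of $A$. Positive constants $c,C$ may change from line to line.

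### 1.3 Organization

Section 2 defines strict saddles and presents the algorithm. Section 3 contains the convergence and avoidance results, and Section 4 the counterexamples. Section 5 concludes. The analysis of the rescaled systems is in Appendix A.

## 2 Algorithm Framework

### 2.1 Strict Saddle Points and Preliminaries

A continuous map is a *selection* of finitely many maps, called its *pieces*, if it agrees with one of them at each point. Such a piece is *active* at that point. A map is *piecewise $C^\infty$* if it is locally a selection of $C^\infty$ maps. We use the following standard facts [17, Chapter 4], [18, Section 4.6].

- **(S.1)** On a convex set, a selection of $C$-Lipschitz maps is $C$-Lipschitz.
- **(S.2)** Near a point $\bar z$, it suffices to keep the *essential* pieces. These agree with the map on an open set whose closure contains $\bar z$. Their Jacobians at $\bar z$ belong to the B-subdifferential.
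- **(S.3)** Every element of the B-subdifferential at $z$ is the Jacobian of a piece active at $z$.

**Assumption 2.1.** Throughout Sections 2 and 3, we assume:

- **(A.1)** $f\in C^\infty(\mathbb R^n)$, $\|\nabla^2f\|\le L$, and $0<\lambda<1/L$.
- **(A.2)** $\psi$ is bounded from below.
- **(A.3)** $P$ is piecewise $C^\infty$.

Condition (A.3) covers all polyhedral and piecewise linear-quadratic $\varphi$, as well as group Lasso penalties with disjoint groups. In particular, it covers every regularizer used in the experiments of [1].

Each $D\in\partial_BP(z)$ is symmetric with $0\preceq D\preceq I$. Put
$$G=G(z):=I-\lambda\nabla^2f(P(z))\succ0,\qquad M:=\nabla^2f(P(z))D+\lambda^{-1}(I-D)=\lambda^{-1}(I-GD).$$
The symmetrized Newton matrix of [1, 3] is $DM$, and
$$\lambda DM=D^{1/2}\big(I-D^{1/2}GD^{1/2}\big)D^{1/2}.$$
The matrix $GD$ has the same eigenvalues as $D^{1/2}GD^{1/2}$. It is self-adjoint and positive semidefinite for the inner product $\langle u,G^{-1}v\rangle$, which does not depend on $D$. Moreover,
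$$DM\text{ has a negative eigenvalue}\iff GD\text{ has an eigenvalue larger than }1.\tag{2}$$

**Definition 2.2.** A zero $\bar z$ of $F$ is a *strict saddle* if $DM$ has a negative eigenvalue for every $D\in\partial_BP(\bar z)$.

Let $\bar x=P(\bar z)$. If $\varphi$ is polyhedral, then $\partial_BP(\bar z)$ consists of the orthogonal projectors onto the spans of the faces of the critical cone. The smallest face is the subspace along which $\varphi$ is affine near $\bar x$. Thus $\bar z$ is a strict saddle exactly when $\nabla^2f(\bar x)$ has negative curvature on this subspace. For the $\ell_1$-norm, the subspace consists of the vectors supported in $\operatorname{supp}\bar x$. For the group Lasso, the condition says that the Hessian of $\psi$ with respect to the nonzero groups has a negative eigenvalue. Strict complementarity plays no role in these descriptions.

The word "every" in Definition 2.2 cannot be replaced by "some". For $f(x)=-x^2/2$ on $[0,1]$, the iteration (4) below converges to $0$ from every $z_0<0$.

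We say that a zero $\bar z$ satisfies **(Ł)** if
$$\psi(P(z))-\psi(P(\bar z))\le C\chi(z)^2\quad\text{for all }z\text{ near }\bar z.$$
Since $F(z)\in\partial\psi(P(z))$ and $\psi\circ P$ is continuous, (Ł) follows from the Łojasiewicz inequality with exponent $1/2$ at $\bar x$. That inequality always holds if $f$ is quadratic and $\varphi$ is polyhedral [19]. Convexity of $\varphi$ gives
$$\psi(P(z))-\psi(\bar x)\le\langle F(z),P(z)-\bar x\rangle+\tfrac L2\|P(z)-\bar x\|^2.\tag{3}$$
Hence (Ł) also holds if $\|z-\bar z\|\le C\chi(z)$ near $\bar z$. By (S.2), this is the case when all matrices $M$ at $\bar z$ are invertible.

### 2.2 First-order Step

Fix $\alpha\in(0,1)$ and define
$$T(z):=z-\alpha\lambda F(z)=(1-\alpha)z+\alpha\big[P(z)-\lambda\nabla f(P(z))\big].\tag{4}$$
This is the first-order step of [1] with a constant stepsize. For $\alpha=1$, the points $P(z_k)$ would be the proximal gradient iterates. We use the merit function of [3] with a particular weight,
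$$H(z):=\psi(P(z))+\tfrac{\alpha\lambda}{8}\chi(z)^2.$$

**Lemma 2.3.** *The point $z^+=T(z)$ satisfies $\psi(P(z^+))\le\psi(P(z))$ and*
$$H(z^+)\le H(z)-\tfrac{\alpha^2\lambda}{8}\chi(z)^2.\tag{5}$$
*Moreover, $\|z-z'\|\le\Lambda\|T(z)-T(z')\|$ for all $z,z'$, where $\Lambda:=(1+\alpha)/(1-\alpha)^2$.*

*Proof.* Let $x=P(z)$, $x^+=P(z^+)$ and $\delta=x^+-x$. Monotonicity of $P$ gives $\langle F(z),\delta\rangle\le0$. Since $(z^+-x^+)/\lambda\in\partial\varphi(x^+)$,
$$\psi(x^+)-\psi(x)\le(1-\alpha)\langle F(z),\delta\rangle-\big(\tfrac1\lambda-\tfrac L2\big)\|\delta\|^2\le-\tfrac1{2\lambda}\|\delta\|^2.$$
Next, $F(z^+)=(1-\alpha)F(z)+\nabla f(x^+)-\nabla f(x)-\delta/\lambda$. By convexity of the squared norm,
$$\chi(z^+)^2\le(1-\alpha)\chi(z)^2+\tfrac4{\alpha\lambda^2}\|\delta\|^2.$$
The two estimates give (5).

With $x'=P(z')$, firm nonexpansiveness of $P$ and $\lambda L<1$ imply
$$\langle T(z)-T(z'),x-x'\rangle\ge(1-\alpha)\|x-x'\|^2.$$
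The last claim follows by combining this with $(1-\alpha)\|z-z'\|\le\|T(z)-T(z')\|+2\alpha\|x-x'\|$. ∎

### 2.3 Semismooth Newton Step and Linesearch

We compute the Newton direction as in [1]. The main change is that we discard it whenever the conjugate gradient (CG) method encounters nonpositive curvature. All computations are in exact arithmetic.

**Algorithm 1.** Choose $z_0\in\mathbb R^n$, $\omega,\kappa>0$ and $\ell_{\max}\in\mathbb N$. Choose $\{\eta_j\}\subset[0,1]$ with $\eta_j=0$ for infinitely many $j$. Set $j=0$. For $k=0,1,\dots$:

1. Choose $D_k\in\partial_BP(z_k)$ with associated matrix $M_k$. Run CG from $q=0$ on $D_kM_kq=-D_kF(z_k)$. It *succeeds* if the residual norm reaches $\eta_j\chi(z_k)^{3/2}$ or less before a direction of nonpositive curvature is met.
2. On success, set $s_k=q-\lambda(M_kq+F(z_k))$. If $\|s_k\|\le\kappa\chi(z_k)^{1/2}$, test (5) with $z=z_k$ and
$$z^+=z_k+\frac{2^{-\ell}}{1+\omega\chi(z_k)^2}\,s_k,\qquad\ell=0,\dots,\ell_{\max}.$$
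3. If a trial point passes, take the first such point as $z_{k+1}$ and increase $j$ by one. In all other cases, set $z_{k+1}=T(z_k)$.

The index $j$ counts accepted Newton steps. The indices with $\eta_j=0$ may be arbitrarily sparse.

## 3 Convergence Analysis

### 3.1 Global and Local Convergence

We first check that the usual convergence guarantees hold. The arguments follow the pattern of [1, 3].

**Proposition 3.1.** *Let $\{z_k\}$ be generated by Algorithm 1.*

1. *We have $\sum_k\chi(z_k)^2<\infty$.*
2. *If an accumulation point $\bar z$ satisfies (Ł), then $z_k\to\bar z$ linearly.*
3. *Suppose that, at an accumulation point $\bar z$, every $D\in\partial_BP(\bar z)$ gives $DM\succeq0$ and an invertible $M$. Then $z_k\to\bar z$ with q-order at least $3/2$.*

*Statements 1 and 2 also hold for the iteration $z_{k+1}=T(z_k)$.*

*Proof.* Every step satisfies (5), which proves statement 1.

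For statement 2, the numbers $h_k:=H(z_k)-H(\bar z)$ decrease to zero, and $\chi(z_k)^2\le Ch_k$. Hence $\|z_{k+1}-z_k\|\le Ch_k^{1/4}$. While $z_k$ lies in a fixed neighborhood of $\bar z$, (Ł) and (5) give $h_{k+1}\le(1-c)h_k$. Starting from a late iterate close to $\bar z$, the sequence therefore stays in that neighborhood and converges linearly to $\bar z$.

In statement 3, we have $\|z-\bar z\|\le C\chi(z)$ near $\bar z$, so $z_k\to\bar z$. All eigenvalues of the matrices $GD$ at $\bar z$ are below $1$, and this persists nearby. Thus $D_kM_k\succeq0$ and $\|M_k^{-1}\|\le C$ for large $k$. Under these conditions, [1, Lemma 2.1] shows that CG succeeds and that $\|M_ks_k+F(z_k)\|\le2\chi(z_k)^{3/2}$. By (S.3),
$$F(z_k)=M_k(z_k-\bar z)+O(\|z_k-\bar z\|^2).$$
Consequently $s_k=O(\chi(z_k))$, and the first trial point satisfies $z^+-\bar z=O(\|z_k-\bar z\|^{3/2})$.

By (S.1) and (S.2), $T$ is a contraction near $\bar z$ in the $G(\bar z)^{-1}$-norm. Since $T$ does not increase $\psi\circ P$, we get $\psi(P(z))\ge\psi(P(\bar z))$ near $\bar z$. Together with (3), this yields
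$$H(z^+)-H(z_k)\le-\tfrac{\alpha\lambda}8\chi(z_k)^2+O(\chi(z_k)^3).$$
As $\alpha<1$, the first trial point is eventually accepted. ∎

### 3.2 Asymptotic Identification of a Smooth Piece

The next theorem concerns a general piecewise smooth map $T$. An *exponential polynomial* is a finite sum $\sum_\gamma p_\gamma(t)\gamma^t$ with vector-valued polynomials $p_\gamma$ and *bases* $\gamma\in(0,1)$.

**Theorem 3.2.** *Let $T$ be a selection of $C^\infty$ maps $T_1,\dots,T_m$ near $\bar z$, with $T_i(\bar z)=\bar z$. Assume that the matrices $A_i:=T_i'(\bar z)$ are self-adjoint and positive semidefinite for a common inner product. Let $z_{k+1}=T(z_k)$ converge linearly to $\bar z$. Then:*

1. *For every $\rho>0$, there is an exponential polynomial $\hat z$ with $\operatorname{rate}(z_k-\bar z-\hat z(k))<\rho$.*
2. *If $T_i$ is active at $z_k$ for infinitely many $k$, then $\operatorname{rate}(z_{k+1}-T_i(z_k))=0$.*

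The theorem applies to (4) for every $\alpha\in(0,1]$ and at every zero of $F$, because the essential pieces have Jacobians $(1-\alpha)I+\alpha GD$.

The proof rescales the remainder of a partial expansion. This leads to maps of the following type. A *polynomial family* is a continuous map $Q:[t_1,\infty)\times\mathbb R^n\to\mathbb R^n$ whose domain is covered by finitely many closed semialgebraic *cells* $\mathcal C_\sigma$ such that:

- each fiber $\mathcal C_\sigma(t)\subset\mathbb R^n$ is convex with nonempty interior;
- $Q(t,y)=A_\sigma y+b_\sigma(t)$ on $\mathcal C_\sigma$, where $A_\sigma$ is symmetric positive semidefinite and $b_\sigma$ is a polynomial.

We use three facts from semialgebraic geometry [20]. A semialgebraic condition on $t$ holds either for all large $t$ or for no large $t$. A semialgebraic family of nonempty sets admits a semialgebraic choice function, which is continuous for large $t$. A positive semialgebraic function of $t$ eventually lies between $t^{-N}$ and $t^N$ for some $N$.

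**Lemma 3.3.** *Let $\theta\in(0,1)$ and $\Omega=\{(t,y):t\ge t_0,\ \|y\|\le\theta^{-t/4}\}$. Let $Q_i(t,y)=A_iy+b_i(t)$ be finitely many maps with symmetric $A_i\succeq0$ and polynomial $b_i$. Suppose that $\widetilde T:\Omega\to\mathbb R^n$ is continuous, uniformly Lipschitz in $y$, and*
$$\min_i\|\widetilde T(t,y)-Q_i(t,y)\|\le\delta(t):=C\theta^{t/2}.$$
*Then there is a polynomial family $Q$ with $\|\widetilde T-Q\|=O(\theta^{t/5})$ on $\Omega$ for large $t$.*

*Proof.* We may assume that the $Q_i$ are distinct. Let $\ell$ range over the components of the differences $Q_i-Q_j$ that are not identically zero. For a sign vector $\sigma$, consider the open polyhedron
$$\{y:\sigma_\ell\,\ell(t,y)>0\text{ for all }\ell\}.$$
Keep those $\sigma$ for which it is nonempty for all large $t$. For large $t$, the closures $\mathcal C_\sigma(t)$ of these polyhedra cover $\mathbb R^n$ and are given by the weak inequalities. Choose continuous curves $y_\sigma(t)$ with
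$$\|y_\sigma(t)\|\le t^N,\qquad\sigma_\ell\,\ell(t,y_\sigma(t))\ge t^{-N}\quad\text{for all }\ell.$$

For large $t_1$, the set
$$\mathcal K_\sigma:=\{(t,y)\in\Omega:t\ge t_1,\ \sigma_\ell\,\ell(t,y)>2\delta(t)\text{ for all }\ell\}$$
has convex fibers containing $y_\sigma(t)$, so it is connected. At each of its points, exactly one index $i$ satisfies $\|\widetilde T-Q_i\|\le\delta(t)$. By continuity, this index is a constant $i(\sigma)$.

Let $(t,y)\in\Omega$ with $y\in\mathcal C_\sigma(t)$. The point $y+3\delta(t)t^N(y_\sigma(t)-y)$ lies in the fiber of $\mathcal K_\sigma$, at distance $O(t^N\theta^{t/4})$ from $y$. Lipschitz continuity therefore gives
$$\|\widetilde T(t,y)-Q_{i(\sigma)}(t,y)\|=O(\theta^{t/5})\quad\text{on }\Omega\cap\mathcal C_\sigma.\tag{6}$$

Suppose that $Q_{i(\sigma)}$ and $Q_{i(\sigma')}$ differ somewhere on $\mathcal C_\sigma(t)\cap\mathcal C_{\sigma'}(t)$ for arbitrarily large $t$. Then there is a semialgebraic curve of such points. It is polynomially bounded, and the difference along it is at least a negative power of $t$. This contradicts (6). Hence, for large $t$, setting $Q:=Q_{i(\sigma)}$ on $\mathcal C_\sigma$ defines a continuous map. ∎

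**Proposition 3.4.** *Let $Q$ be a polynomial family. Suppose that $y_{k+1}=Q(k,y_k)+\xi_k$, with $\operatorname{rate}(\xi)<1$ and $\operatorname{rate}(y)\le1$. Then there is a polynomial $p$ such that $\operatorname{rate}(y_k-p(k))<1$.*

This is where self-adjointness is used: the recursion is a gradient method for a time-dependent piecewise quadratic function. The proof is given in Appendix A.

*Proof of Theorem 3.2.* Choose coordinates in which $\bar z=0$ and the $A_i$ are symmetric. Let $\Gamma$ be the set of nonempty finite products of numbers in $(0,1)$ that are eigenvalues of some $A_i$. For every $\rho>0$, the set $\Gamma\cap[\rho,1)$ is finite. We prove the following claim.

*Claim.* Let $\hat z$ be an exponential polynomial with bases in $\Gamma$, and suppose that $\mu:=\operatorname{rate}(z_k-\hat z(k))\in(0,1)$. Then $\mu\in\Gamma$, and there is a polynomial $p$ with $\operatorname{rate}(z_k-\hat z(k)-p(k)\mu^k)<\mu$.

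Starting from $\hat z=0$, finitely many applications of the claim give statement 1.

Set $r_i(t):=T_i(\hat z(t))-\hat z(t+1)$. Since $T_i\in C^\infty$, Taylor's formula shows that, for every $\rho>0$,
$$r_i(t)=(\text{an exponential polynomial with bases in }\Gamma)+O(\rho^t).\tag{7}$$
Take $\rho<\mu$, and call $i$ *compatible* if this expansion has no nonzero term with base larger than $\mu$. Choose $\theta\in(\mu,1)$ so close to $1$ that $\hat z(t)=O(\theta^t)$ and, for large $t$,
$$\mu^{-t}r_i(t)=b_i(t)+O(\theta^t)\ \text{ if }i\text{ is compatible},\qquad\mu^{-t}\|r_i(t)\|\ge\theta^{-t}\ \text{ otherwise}.$$
Here $b_i$ is a polynomial, which vanishes unless $\mu\in\Gamma$.

On the set $\Omega$ of Lemma 3.3, with $t_0$ large, define
$$\widetilde T(t,y):=\mu^{-t-1}\big[T(\hat z(t)+\mu^ty)-\hat z(t+1)\big].$$
This map is continuous and, by (S.1), uniformly Lipschitz in $y$. The sequence $y_k:=\mu^{-k}(z_k-\hat z(k))$ has rate $1$. For large $k$, we thus have $(k,y_k)\in\Omega$ and $y_{k+1}=\widetilde T(k,y_k)$.

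Wherever the piece $T_i$ is active,
$$\mu\widetilde T(t,y)=A_iy+\mu^{-t}r_i(t)+O\big((\theta^t+\mu^t\|y\|)\|y\|\big),$$
and the last term is $O(\theta^{t/2})$ on $\Omega$. A compatible piece therefore gives $\|\widetilde T\|=O(\theta^{-t/4})$, whereas any other piece gives $\|\widetilde T\|\ge\theta^{-t}/2$. The first case occurs at $(k,y_k)$. Since $\Omega$ is connected, only compatible pieces are active on $\Omega$.

Lemma 3.3 now applies with the maps $(A_iy+b_i(t))/\mu$. Proposition 3.4 then yields a polynomial $p$ with $\operatorname{rate}(y_k-p(k))<1$. Since $\operatorname{rate}(y)=1$, we have $p\ne0$.

If $\mu\notin\Gamma$, all $b_i$ vanish. For some $i$, the polynomial $\mu p(t+1)-A_ip(t)$ then tends to zero along a sequence of integers, so it vanishes identically. The leading coefficient of $p$ is an eigenvector of $A_i$ with eigenvalue $\mu$, contradicting $\mu\notin\Gamma$. This proves the claim.

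For statement 2, fix $\rho>0$. By statement 1 and (7), the sequence $z_{k+1}-T_i(z_k)$ is an exponential polynomial up to $O(\rho^k)$. A nonzero term with base larger than $\rho$ would make this sequence nonzero for all large $k$. If $T_i$ is active infinitely often, the rate is therefore at most $\rho$. ∎

### 3.3 Avoiding Strict Saddle Points

Let $\mathcal W$ be the set of initial points for which $z_{k+1}=T(z_k)$, with $T$ as in (4), converges to a strict saddle $z^*$ and one of the following holds:

- **(a)** the convergence is linear;
- **(b)** $P$ is $C^1$ near $z^*$.

Case (b) is the setting of [8] and is included for completeness. By Proposition 3.1, case (a) covers every orbit that accumulates at a strict saddle satisfying (Ł).

**Theorem 3.5.** *Under Assumption 2.1 and for every $\alpha\in(0,1)$, the set $\mathcal W$ has Hausdorff dimension at most $n-1$.*

*Proof.* Fix a strict saddle $\bar z$ and work in the $G(\bar z)^{-1}$-norm. The essential pieces of $P$ at $\bar z$ define pieces $T_i$ of $T$. By (2), each positive semidefinite matrix $A_i=T_i'(\bar z)$ has an eigenvalue larger than $1$. Choose $c>0$ such that all these eigenvalues are at least $1+c$. Then choose an open ball $\mathcal U$ around $\bar z$ on which $T$ is a selection of the $T_i$ and $\|T_i'-A_i\|\le c/8$. Countably many such balls cover all strict saddles.

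Consider an orbit in case (a) whose limit $z^*$ lies in $\mathcal U$. Apply Theorem 3.2 at $z^*$ to the pieces coming from those pieces of $P$ that are essential at $z^*$. We obtain an index $i$ with the following property: for every $\rho\in(0,1/\Lambda)$, there is $N$ such that
$$z_k\in\mathcal U,\qquad\|z_{k+1}-T_i(z_k)\|\le\rho^k\qquad\text{for all }k\ge N.\tag{8}$$
In case (b), the same holds with a second countable family of balls and the single $C^1$ piece $T$.

Fix $\rho,\mathcal U,i,N$, and let $\mathcal S$ be the set of initial points satisfying (8). Let $\Pi$ be the spectral projector of $A_i$ for the eigenvalues larger than $1$. For two orbits starting in $\mathcal S$, put
$$a_k=\|\Pi(z_k-z_k')\|,\qquad b_k=\|(I-\Pi)(z_k-z_k')\|.$$
If $k\ge N$ and $a_k\ge b_k$, then
$$a_{k+1}-b_{k+1}\ge(1+c)a_k-b_k-\tfrac c4(a_k+b_k)-4\rho^k\ge\big(1+\tfrac c2\big)(a_k-b_k)-4\rho^k.$$
Once $a_k-b_k>16\rho^k/c$, this difference grows by a factor of at least $1+c/4$ at every later step. That is impossible in $\mathcal U$. Hence $a_k\le b_k+16\rho^k/c$ for all $k\ge N$.

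Partition the range of $I-\Pi$, whose dimension is at most $n-1$, into cubes of side $\rho^k$. The last inequality shows that $T^k(\mathcal S)$ is covered by $O(\rho^{-k(n-1)})$ sets of diameter $O(\rho^k)$. By Lemma 2.3, their preimages under $T^k$ have diameter $O((\Lambda\rho)^k)$. Therefore
$$\dim_H\mathcal S\le(n-1)\frac{\log(1/\rho)}{\log(1/(\Lambda\rho))}.$$
For each fixed $\rho$, countably many sets $\mathcal S$ cover $\mathcal W$. Letting $\rho\to0$ finishes the proof. ∎

**Remark 3.6.** The same proof applies to the relaxed proximal gradient map $x\mapsto(1-\alpha)x+\alpha P(x-\lambda\nabla f(x))$ studied in [8]. Its pieces have Jacobians $(1-\alpha)I+\alpha DG$, which are self-adjoint and positive definite for $\langle u,Gv\rangle$. Pairing increments of this map with increments of $x-\lambda\nabla f(x)$ shows that its inverse is Lipschitz. Thus its linearly convergent orbits also avoid strict saddles outside a set of initial points of dimension at most $n-1$.

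We now turn to the Newton method. The use of a generic parameter to control preimages of null sets is adapted from [5].

**Theorem 3.7.** *Let Assumption 2.1 hold. For all but countably many $\omega>0$, the following is true for almost every $z_0$ and all choices of the matrices $D_k$ in Algorithm 1:*

1. *No strict saddle satisfying (Ł) is an accumulation point of $\{z_k\}$.*
2. *The sequence does not converge to a strict saddle near which $P$ is $C^1$.*

*Proof.* A piece $P_i$ of $P$ defines smooth maps $F_i$, $D_i=P_i'$ and $M_i=F_i'$. By (S.3), the data used by CG at $z_k$ are those of one such piece.

*Step 1: exact solves almost never succeed near a strict saddle.* Suppose that CG on $Sq=-g$ reaches zero residual while encountering only positive curvature. Then $g$ lies in an invariant subspace on which $S$ is positive definite. In particular, $g$ is orthogonal to the negative eigenspaces of $S$.

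Let $\bar z$ be a strict saddle and $P_i$ an essential piece. For $z$ near $\bar z$, let $\Pi_i(z)$ be the spectral projector of the symmetric part of $D_i(z)M_i(z)$ for the eigenvalues close to the negative eigenvalues at $\bar z$. The smooth map
$$z\mapsto\Pi_i(z)D_i(z)F_i(z)$$
has the nonzero derivative $\Pi_i(\bar z)D_i(\bar z)M_i(\bar z)$ at $\bar z$. Its zeros near $\bar z$ thus lie in a hypersurface. A countable covering gives a null set $\mathcal N$ and a neighborhood of the set of strict saddles in which a solve with $\eta_j=0$ can succeed only at points of $\mathcal N$.

Suppose that a run violates statement 1 or 2. By Proposition 3.1, it converges to the saddle in question, and it does so linearly in the first case. If it takes infinitely many Newton steps, it performs infinitely many successful solves with $\eta_j=0$, so it visits $\mathcal N$. Otherwise it eventually iterates $T$, so it visits $\mathcal W$.

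*Step 2: preimages of null sets.* Each iteration applies either $T$ or one of countably many smooth maps
$$\Phi_\omega(z)=z+\frac{2^{-\ell}s(z)}{1+\omega\|F_i(z)\|^2}.$$
These are indexed by a local piece, the number of CG steps, and $\ell$. Each is defined on the open set where $F_i\ne0$ and the CG denominators do not vanish. Neither this set nor $s$ depends on $\omega$.

For fixed $z$, the function $(1+\omega\|F_i(z)\|^2)^{2n}\det\Phi_\omega'(z)$ is a polynomial in $\omega$ of degree exactly $2n$. Each $z$ therefore belongs to at most $2n$ of the sets $\{\det\Phi_\omega'=0\}$, and only countably many of these sets can have positive measure.

Exclude the corresponding values of $\omega$ for all the maps. Each $\Phi_\omega$ is then a local diffeomorphism almost everywhere, so its preimages of null sets are null. The same holds for $T$ by Lemma 2.3. The initial points that ever reach the null set $\mathcal N\cup\mathcal W$ consequently form a null set. ∎

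**Corollary 3.8.** *Let $f$ be quadratic, let $\varphi$ be polyhedral, let $\lambda<1/L$, and suppose that $\psi$ has bounded sublevel sets. Consider the iteration (4), or Algorithm 1 with $\omega$ outside a countable set. For almost every $z_0$, the points $P(z_k)$ converge linearly to a stationary point $\bar x$, and $\nabla^2f$ is positive semidefinite on the subspace along which $\varphi$ is affine near $\bar x$.*

*Proof.* By (5), $P(z_k)$ and $F(z_k)$ are bounded, and hence so is $z_k$. Every zero of $F$ satisfies (Ł). Apply Proposition 3.1 and Theorems 3.5 and 3.7. ∎

## 4 Counterexamples

### 4.1 Finite Smoothness and Sublinear Convergence

With an active manifold, $C^2$ data suffice for avoidance and no rate of convergence is needed [8]. Both statements fail without strict complementarity.

**Theorem 4.1.** *Let $\varphi$ be the indicator function of $\{x\in\mathbb R^4:x_3,x_4\ge0\}$. There are $L$ and $\lambda<1/L$ such that each of the following classes contains a compactly supported $f$ with $\|\nabla^2f\|\le L$ for which the origin is a strict saddle that attracts a nonempty open set under (4), for all sufficiently small $\alpha>0$:*

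1. *$f\in C^r$, for any prescribed finite $r\ge2$, with all matrices $M$ at the origin invertible;*
2. *$f\in C^\infty$.*

In the first case (Ł) holds and the convergence is linear. In the second case, Theorem 3.5 shows that (Ł) fails.

*Proof.* Write $x=(s,y)$ with $y=(y_0,y_1,y_2)$, and let $\pi$ be the projection onto $\{y_1,y_2\ge0\}$. Set
$$B=-\begin{pmatrix}1&1&1\\1&0&-2\\1&-2&0\end{pmatrix},\qquad F_0(v)=B\pi(v)+\lambda^{-1}(v-\pi(v)).$$
The pieces of $F_0$ are $M_J=BD_J+(I-D_J)/\lambda$, where $0\in J\subset\{0,1,2\}$ and $D_J$ is the coordinate projector. All these matrices are invertible.

*Step 1: a stable cycle of unstable pieces.* As $\lambda\to0$, for each $t>0$,
$$e^{-tM_J}\to E_J(t):=e^{-tD_JBD_J}D_J.$$
With $e_0=(1,0,0)$, we have $E_{\{0,1\}}(1)e_0=(p,q,0)$ and $E_{\{0,2\}}(1)e_0=(p,0,q)$ for some $p,q>0$. Consider
$$m(t):=\big\langle(p,0,q),e^{-tB}(p,q,0)\big\rangle.$$
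The eigenvalues of $-B$ are $2$ and $(-1\pm\sqrt{17})/2$. The largest is $2$, with eigenvector $(0,1,-1)$. Hence $m(0)=p^2>0$ and $m(t)\sim-q^2e^{2t}/2$, so $m(t_*)=0$ for some $t_*>0$. The rank-one matrix
$$E_{\{0,2\}}(1)\,E_{\{0,1,2\}}(t_*)\,E_{\{0,1\}}(1)\,E_{\{0\}}(1)$$
has trace $e\,m(t_*)=0$ and is therefore nilpotent.

Put $\Theta=3+t_*$. Fix $\lambda<1/L$ so small that the corresponding product of the matrices $e^{-tM_J}$ has spectral radius below $e^{-\Theta}$. Here $L$ is the absolute constant from Step 3.

*Step 2: forcing the cycle.* Choose a smooth $\Theta$-periodic curve $\zeta^*$ whose coordinates $\zeta_1^*,\zeta_2^*$ have finitely many zeros per period. Require that, within $[0,\Theta]$, they are positive exactly on $(1,2+t_*)$ and $(2,\Theta)$, respectively. This curve solves
$$\dot\zeta=\zeta-F_0(\zeta)+\beta_0(t),\qquad\beta_0:=\dot\zeta^*-\zeta^*+F_0(\zeta^*).\tag{9}$$
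The vector field is Lipschitz in $\zeta$ and differentiable at $\zeta^*(t)$ for almost every $t$. By Gronwall's inequality and dominated convergence, the period map is differentiable at $\zeta^*(0)$. Its derivative is $e^\Theta$ times the product in Step 1. In a suitable norm, it thus maps a small closed ball $\mathcal B$ around $\zeta^*(0)$ into the interior of $\mathcal B$.

By the standard error estimate for Euler's method, there is $\varepsilon>0$ with the following property. Consider an Euler scheme for (9) with stepsizes at most $\varepsilon$ and errors at most $\varepsilon$ in the vector field. Suppose it lies in $\mathcal B$ at a time at most $\varepsilon$ after a multiple of $\Theta$. Then it stays in a fixed bounded set until it passes the next multiple, where it again lies in $\mathcal B$. Fix a smooth $\Theta$-periodic function $\beta$ with $\|\beta-\beta_0\|_\infty\le\varepsilon/2$.

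*Step 3: the objective.* In the two cases, set respectively
$$u(s)=\frac{s^2}{2(r+1)},\quad t(s)=-(r+1)\ln s\qquad\text{and}\qquad u(s)=\frac{s^4}4,\quad t(s)=\frac1{2s^2}.$$
In both cases $t'(s)u'(s)=-1$ for $s>0$. Let $b(s)=e^{-t(s)}\beta(t(s))$ for $s>0$, and $b(s)=0$ otherwise. Then $b\in C^r$ in the first case and $b\in C^\infty$ in the second. Define
$$f(s,y)=u(s)+\tfrac12\langle y,By\rangle-\langle y,b(s)\rangle.$$
We have $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=u''(0)\oplus B$, whose norm is below $3$. Multiply $f$ by a fixed cutoff function, rescaled to a sufficiently small neighborhood of $0$. This gives compact support and an absolute bound $L$ on the Hessian. Since $B_{00}=-1$, the origin is a strict saddle. In the first case, all matrices $M$ there are invertible.

Write $z_k=(s_k,v_k)$ and $h=\alpha\lambda$. Near the origin, (4) reads
$$s_{k+1}=s_k-h\big[u'(s_k)-\langle\pi(v_k),b'(s_k)\rangle\big],\qquad v_{k+1}=v_k-h\big[F_0(v_k)-b(s_k)\big].$$
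Put $t_k=t(s_k)$ and $\zeta_k=e^{t_k}v_k$. For bounded $\zeta_k$,
$$\langle\pi(v_k),b'(s_k)\rangle/u'(s_k)=O\big(e^{-2t_k}t'(s_k)^2\big)=o(1)\quad\text{as }s_k\downarrow0.$$
Hence $t_{k+1}-t_k=h(1+O(h)+o(1))$. Positive homogeneity of $F_0$ gives
$$\zeta_{k+1}=\zeta_k+(t_{k+1}-t_k)\big[\zeta_k-F_0(\zeta_k)+\beta(t_k)+O(h)+o(1)\big].$$
For small $h$ and $s_0$, this is a scheme of the type in Step 2. Take $\zeta_0\in\operatorname{int}\mathcal B$ and $t_0\in(N\Theta,N\Theta+\varepsilon)$ with $N$ large. Then $\zeta_k$ stays bounded and $t_k\to\infty$, so $z_k\to0$. These initial points form an open set. ∎

### 4.2 The Original Linesearch Method

In [1, Algorithm 1], CG returns its current iterate $q$ if it meets nonpositive curvature after its first step. The point $z^+=z+q-\lambda(Mq+F(z))$ is accepted at iteration $k$ provided that
$$\|q/\lambda-Mq\|\le\chi(z)/\hat\eta_k,\qquad H_\tau(z^+)-H_\tau(z)\le-\tfrac{\sigma\lambda\tau}2\chi(z)^2-\tfrac{\nu_k}\lambda\|P(z^+)-P(z)\|^2.\tag{10}$$
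Here $H_\tau=\psi\circ P+\frac{\tau\lambda}2\chi^2$ with an adaptive weight $\tau>0$. With the choices in [1], including its condition (B.3), the parameters satisfy
$$\hat\eta_k\le\big(k\ln^2(k+1)\,\chi(z)\big)^{c_1},\qquad\nu_k\le\big(k\ln^2(k+1)\,\|P(z^+)-P(z)\|\big)^{c_2}\tag{11}$$
for some $c_1,c_2>0$. That method does not require $\lambda<1/L$, and the following example does not satisfy this inequality.

**Theorem 4.2.** *Consider this method with exact Hessians, CG tolerances $o(\chi(z_k))$, and $\sigma\le1/10$. For every $\lambda>0$, there is a group Lasso problem in $\mathbb R^6$ with compactly supported $f\in C^\infty$ and a strict saddle $\bar z$ such that $P$ is smooth near $\bar z$, the matrix $M$ at $\bar z$ is invertible, and $\bar z$ attracts a nonempty open set.*

*Proof.* Let
$$S_0=\begin{pmatrix}1&4&0\\4&15&2\\0&2&-3\end{pmatrix},\qquad K=\begin{pmatrix}6&22&-9\\22&87&-34\\-9&-34&15\end{pmatrix}.$$
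We have $\det S_0=-1$ and $(S_0^{-1})_{11}=49$. The leading minors of $K$ are $6,38,51$, and its trace is $108$. Thus $K/108=O\operatorname{diag}(\delta_j)O^\top$, with $O$ orthogonal and $\delta_j\in(0,1)$.

On $\mathbb R^3\times\mathbb R^3$, take $\varphi(x',x'')=\sum_j\|(x_j',(O^\top x'')_j)\|$, which is a group Lasso penalty in rotated coordinates. Let $\bar x_j'=\lambda\delta_j/(1-\delta_j)$, $\bar x''=0$, and $\bar z=\bar x+\lambda\nabla\varphi(\bar x)$. Then $D=P'(\bar z)=I\oplus K/108$. Choose $f$ with $\nabla f(\bar x)=-\nabla\varphi(\bar x)$ and
$$\nabla^2f(\bar x)=D^{-1}SD^{-1}-\lambda^{-1}(D^{-1}-I),\qquad S:=\lambda^{-1}(I\oplus S_0/108).$$
At $\bar z$, this gives $DM=S$.

Use $g=P'(z)F(z)$ as a local coordinate. One CG step followed by the full update acts as
$$g^+=(0\oplus E)\Big(g-\frac{\|g\|^2}{\langle g,Sg\rangle}Sg\Big)+O(\|g\|^2),\qquad E:=I-S_0K^{-1}=\begin{pmatrix}-\frac2{51}&-\frac{12}{51}&-\frac{59}{51}\\-6&0&-6\\3&0&3\end{pmatrix},$$
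uniformly in a narrow cone around $g_*=(0,e_1)$.

At $g_*$, the first CG direction has positive curvature. The second is proportional to $(-4,1,0)$ in the second block, and its $S_0$-curvature is $-1$. For small $g$ in the cone, CG therefore returns its first iterate.

The homogeneous part of the update maps $g_*$ to $\frac{16}{17}g_*$. Its derivative at $g_*$ vanishes on the first block, and on the second block it equals
$$E\begin{pmatrix}0&4&0\\-4&18&-2\\0&-2&4\end{pmatrix}=\begin{pmatrix}\frac{16}{17}&*&*\\0&-12&-24\\0&6&12\end{pmatrix}.$$
The lower right $2\times2$ block is nilpotent, so $g_*$ is an attracting fixed point of the induced map on directions. Consequently, there are arbitrarily narrow truncated open cones around $g_*$ that are invariant and on which $\|g^+\|\le0.95\|g\|$.

It remains to check (10). Since $\nabla(\psi\circ P)=P'F$, on such a cone
$$\psi(P(z))-\psi(\bar x)=\tfrac12\langle g,S^{-1}g\rangle+O(\|g\|^3)\ge c\|g\|^2.$$
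As $(16/17)^2<0.9$, both this quantity and $\chi^2$ decrease by at least ten percent per step when the cone is narrow and short. By (11) and the geometric decay, $\sup_k\hat\eta_k$ and $\sup_k\nu_k$ tend to zero with $\|g_0\|$. Both tests in (10) thus hold at every iteration, for every $\tau>0$, if $g_0$ is small enough. ∎

## 5 Conclusion and Future Work

For $C^\infty$ objectives with a piecewise $C^\infty$ proximity operator and $\lambda<1/L$, strict complementarity is not needed to avoid strict saddles with Łojasiewicz exponent $1/2$. A linearly convergent first-order orbit asymptotically follows one smooth piece, and the instability of that piece suffices. With finite smoothness or slower convergence, persistent switching can stabilize the saddle.

Three questions remain open. The second example in Theorem 4.1 uses a flat function, so condition (Ł) may be unnecessary for analytic data. Spectral penalties such as the nuclear norm do not satisfy (A.3) in general. Finally, we do not know whether the occasional exact CG solves in Algorithm 1 can be omitted.

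## Appendix A. Proof of Proposition 3.4

We begin with two lemmas.

**Lemma A.1.** *Suppose that $\operatorname{rate}(v)\le1$, $m_k>0$, and, for large $k$,*
$$v_{k+1}\le v_k-a_k+m_k,\qquad|v_k|\le Ca_k.$$
*If $m_{k+1}/m_k\to1$, then $|v_k|+a_k=O(m_k)$. If $\operatorname{rate}(m)<1$, then $\operatorname{rate}(a)<1$.*

*Proof.* Take $c=1/C<1$. In the second case, enlarge $m_k$ to a geometric sequence with ratio in $[1-c/2,1)$. In both cases, $|m_{k+1}/m_k-1|\le c/2$ for large $k$.

The inequality $v_{k+1}\le(1-c)\max\{v_k,0\}+m_k$ shows that $v_k/m_k$ is bounded above. If $v_k<-2m_k/c$ for some large $k$, then
$$v_{k+1}\le(1+c/2)v_k<-2m_{k+1}/c.$$
By induction, $|v_k|$ then grows exponentially, a contradiction. Hence $v_k=O(m_k)$, and $a_k\le v_k-v_{k+1}+m_k=O(m_k)$. ∎

For a finite collection of quadratic polynomials $q$, there are $\delta_0,C>0$ with the following property. If $\|\nabla q(u)\|\le\delta_0$, then $q$ has a critical point, hence a unique critical value $c_q$, and
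$$|q(u)-c_q|\le C\|\nabla q(u)\|^2,\qquad|\langle u,\nabla q(u)\rangle|\le C\|\nabla q(u)\|.\tag{12}$$
Indeed, the gradient of a quadratic without critical points is bounded away from zero. Otherwise, (12) follows by expanding $q$ about a critical point. For all $u$, we also have
$$|q(u)|\le C\big(1+\|u\|+\|\nabla q(u)\|^2\big).\tag{13}$$

Call $W\in C^1(\mathbb R^n)$ *admissible* if $\frac12\|\cdot\|^2-W$ is convex and, at each point, the value and gradient of $W$ agree with those of one of finitely many quadratics. The convexity condition gives
$$W(u-\nabla W(u)+e)\le W(u)-\tfrac12\|\nabla W(u)\|^2+\tfrac12\|e\|^2.\tag{14}$$

**Lemma A.2.** *Let $W$ be admissible, and suppose that*
$$u_{k+1}=u_k-\nabla W(u_k)+O(\epsilon_k),\qquad0<\epsilon_k\to0,\qquad u_k=o(k).$$
*Then $W(u_k)$ converges and $\nabla W(u_k)\to0$. If $\epsilon_{k+1}/\epsilon_k\to1$, then $\nabla W(u_k)=O(\epsilon_k)$. If $\operatorname{rate}(\epsilon)<1$, then $\operatorname{rate}(\nabla W(u_k))<1$.*

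*Proof.* Let $\mathcal V$ be the finite set of critical values of the quadratics. By (14), increases of $W(u_k)$ tend to zero. By (12) and (14), for large $k$, the value $W(u_k)$ decreases by a fixed amount whenever it lies outside a given neighborhood of $\mathcal V$. Therefore either $W(u_k)$ converges to some $c_*\in\mathcal V$, or $W(u_k)\le-ck$ for large $k$.

In the second case, (13) and $u_k=o(k)$ give $|W(u_k)|\le C\|\nabla W(u_k)\|^2$. Lemma A.1 with $m_k=1$ then shows that $W(u_k)$ is bounded, a contradiction.

Thus $W(u_k)\to c_*$, and (14) gives $\nabla W(u_k)\to0$. By (12), Lemma A.1 applies with $v_k=W(u_k)-c_*$, $a_k=\frac12\|\nabla W(u_k)\|^2$ and $m_k=C\epsilon_k^2$. ∎

*Proof of Proposition 3.4.* All statements below refer to large $t$ and $k$.

*Step 1: the potential.* The map $y\mapsto y-Q(t,y)$ is Lipschitz and has a symmetric Jacobian almost everywhere. It is therefore the gradient of a function $V(t,\cdot)$, which we normalize by $V(t,0)=0$. The function $V$ is continuous in $(t,y)$, and $\frac12\|\cdot\|^2-V(t,\cdot)$ is convex. With $R_\sigma=I-A_\sigma$,
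$$V(t,y)=\tfrac12\langle y,R_\sigma y\rangle-\langle b_\sigma(t),y\rangle+c_\sigma(t)\quad\text{on }\mathcal C_\sigma.$$
If two fibers meet, their quadratics have the same value and gradient at a common point. This implies
$$c_\sigma-c_{\sigma'}=\tfrac12\big\langle b_\sigma-b_{\sigma'},(R_\sigma-R_{\sigma'})^\dagger(b_\sigma-b_{\sigma'})\big\rangle.\tag{15}$$
For large $t$, it does not depend on $t$ which fibers meet or which contain $0$. A fiber containing $0$ has $c_\sigma=0$. By (15) and connectedness, every $c_\sigma$ is a polynomial.

*Step 2: rescaling.* Let $d\ge0$ be an integer. Suppose that, for some $\delta\in(0,\infty]$,
$$\deg b_\sigma\le d\quad\text{for every cell that meets }\{\|y\|\le\delta t^{d+1}\}\text{ at large }t.\tag{16}$$
Applying (15) along chains of fibers that meet this ball gives $\deg c_\sigma\le2d$ for these cells. With $\varepsilon=1/t$, the function
$$W(\varepsilon,u):=t^{-2d}V(t,t^du),\qquad\|u\|\le\delta/\varepsilon,$$
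is then a selection of polynomials $W_\sigma(\varepsilon,u)$, and its $u$-gradient is the corresponding selection of their gradients. We have $\partial_\varepsilon W_\sigma=O(1+\|u\|)$ and $\partial_\varepsilon\nabla W_\sigma=O(1)$. By (S.1), $W(\varepsilon,\cdot)$ converges locally in $C^1$ to an admissible function $W_0$ as $\varepsilon\downarrow0$, and
$$\|\nabla W(\varepsilon,u)-\nabla W_0(u)\|\le C\varepsilon\qquad\text{for }\|u\|\le\delta/\varepsilon.\tag{17}$$
If $d=0$, the pieces do not depend on $\varepsilon$, so the left side of (17) vanishes.

Condition (16) holds whenever $y_k=o(k^{d+1})$. Indeed, the recursion and Lipschitz continuity then give $Q(k,0)=o(k^{d+1})$. Since $Q(t,0)$ is eventually a polynomial, it is $O(t^d)$. Hence $\|b_\sigma(t)\|\le C(t^d+\|y\|)$ on $\mathcal C_\sigma$, which yields (16) for small $\delta$.

*Step 3: polynomial growth.* Take $d\ge1$ larger than the degree of every $b_\sigma$, and take $\delta=\infty$. Then $W_\sigma(0,u)=\frac12\langle u,R_\sigma u\rangle$, so $|W_0|\le C\|\nabla W_0\|^2$. As a selection of linear maps, $\nabla W_0$ is positively homogeneous. Thus (17) gives
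$$y_{k+1}=y_k-\nabla W_0(y_k)+O(k^{d-1}).$$
By (14) and Lemma A.1 with $v_k=W_0(y_k)$, we obtain $\nabla W_0(y_k)=O(k^{d-1})$. Hence $y_k=O(k^d)$.

*Step 4: if $d\ge1$ and $y_k=o(k^{d+1})$, then $u_k:=y_k/k^d$ is bounded.* By Step 2,
$$(1+1/k)^du_{k+1}=u_k-\nabla W_0(u_k)+O(1/k).\tag{18}$$
Lemma A.2 applies with $\epsilon_k=(1+\|u_k\|)/k$. It first gives $u_{k+1}-u_k\to0$, so that $\epsilon_{k+1}/\epsilon_k\to1$. It then gives $\nabla W_0(u_k)=O(\epsilon_k)$. By (12), also $\langle u_k,\nabla W_0(u_k)\rangle=O(\epsilon_k)$. Squaring (18), we get
$$(1+2/k)\|u_{k+1}\|^2\le\|u_k\|^2+C(1+\|u_k\|)/k.$$
Thus $\{u_k\}$ is bounded. In particular, $\nabla W_0(u_k)=O(1/k)$, and $W_0(u_k)$ tends to some $c_*$.

*Step 5: in the setting of Step 4, $\{u_k\}$ converges.* Put $\varepsilon_k=1/k$ and
$$\mathcal E(\varepsilon,u):=\frac{W(\varepsilon,u)-c_*}{\varepsilon}+\frac d2\|u\|^2,\qquad h_k:=\nabla W(\varepsilon_k,u_k)+d\varepsilon_ku_k=O(\varepsilon_k).$$
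The original recursion gives $u_{k+1}=u_k-h_k+O(\varepsilon_k^2)$. The function $\varepsilon_k\mathcal E(\varepsilon_k,\cdot)$ has gradient $h_k$ at $u_k$ and curvature at most $3/2$. Therefore
$$\mathcal E(\varepsilon_k,u_{k+1})\le\mathcal E(\varepsilon_k,u_k)-\tfrac k4\|h_k\|^2+O(k^{-2}).\tag{19}$$

Next, let $\varepsilon\in[\varepsilon_{k+1},\varepsilon_k]$, and let $\sigma$ be a cell containing the point corresponding to $(\varepsilon,u_{k+1})$. Then
$$\nabla W_\sigma(0,u_{k+1})=O(\varepsilon),\qquad W_\sigma(0,u_{k+1})=c_*+o(1).$$
By (12), in fact $W_\sigma(0,u_{k+1})-c_*=O(\varepsilon^2)$. The corresponding piece of $\mathcal E$ is
$$\frac{W_\sigma(0,u)-c_*}{\varepsilon}+\big(\text{a polynomial in }(\varepsilon,u)\big).$$
At $u=u_{k+1}$, this piece and its $\varepsilon$-derivative are thus uniformly bounded on $[\varepsilon_{k+1},\varepsilon_k]$. Hence $\mathcal E(\varepsilon_k,u_k)$ is bounded and, by (S.1),
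$$\mathcal E(\varepsilon_{k+1},u_{k+1})-\mathcal E(\varepsilon_k,u_{k+1})=O(k^{-2}).$$
Summing (19) now gives $\sum_kk\|h_k\|^2<\infty$. Consequently, as $N\to\infty$,
$$\sum_{k=N}^{2N}\|u_{k+1}-u_k\|\to0,\qquad\min_{N\le k\le2N}k\|h_k\|\to0.\tag{20}$$

Write $t^{-d}b_\sigma(t)=\beta_\sigma+\varepsilon\beta_\sigma'+O(\varepsilon^2)$. For a cell $\sigma$ containing $(k,y_k)$,
$$h_k=R_\sigma u_k-\beta_\sigma+\varepsilon_k(du_k-\beta_\sigma')+O(\varepsilon_k^2).$$
Since $h_k\to0$, we have $\beta_\sigma\in\operatorname{range}R_\sigma$. Let $\Pi_\sigma$ be the orthogonal projector onto $\ker R_\sigma$. Projecting the last identity onto the range and the kernel shows that
$$\big\|u_k-R_\sigma^\dagger\beta_\sigma-d^{-1}\Pi_\sigma\beta_\sigma'\big\|\le k\|h_k\|+O(1/k).$$
By (20), the distance from $u_k$ to a fixed finite set tends to zero. Since $u_{k+1}-u_k\to0$, the sequence converges to some $u_*$.

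*Step 6: induction on the degree.* Subtracting a polynomial $p(k)$ from $y_k$ replaces $Q$ by $Q(t,y+p(t))-p(t+1)$, which is again a polynomial family. By Steps 4 and 5, subtracting $k^du_*$ turns a sequence of order $o(k^{d+1})$ into one of order $o(k^d)$. Starting from Step 3, we thus reach a sequence with $y_k=o(k)$ after subtracting a polynomial.

Step 2 with $d=0$ now gives $y_{k+1}=y_k-\nabla W_0(y_k)+\xi_k$. By Lemma A.2, the increments of this sequence have rate below $1$. It therefore converges linearly to a constant, which completes the proof. ∎
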